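\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\tr}{\textup{Tr}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bm}{{\mathbf m}}
\newcommand{\at}{\widetilde{\alpha}}
\newcommand{\au}{\widetilde{\alpha}_U}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[Entanglement-assisted independence numbers]{Entanglement-assisted independence numbers of association schemes and of general channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Feng and Severini proved that the channel of a pseudocyclic association scheme with $d$ classes and common multiplicity $t\geq 2$ has unitary entanglement-assisted independence number $\au\geq dt^2$. We show that equality holds. We then determine $\au$ for every commutative scheme on $D$ points, up to a factor that tends to $1$ as $D\to\infty$, uniformly over all such schemes. The answer is a fractional packing number of the multiplicities. Finally, we drop all assumptions on the Kraus operators. Every non-commutative graph of dimension $s$ on $\C^D$ has $\au\geq D^2/(9s)$, which is optimal up to the constant. Its entanglement-assisted zero-error capacity is at least $\log(D^2/s)$, and this value is attained whenever $s$ divides $D^2$.
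\end{abstract}

\maketitle

\section{Introduction}

The zero-error behaviour of a quantum channel with input space $\C^D$ is governed by a space $S$ of $D\times D$ matrices, its non-commutative graph \cite{DSW}. Without assistance, one use of the channel carries $\alpha(S)\leq D$ messages. With shared entanglement it carries $\at(S)$ messages, or $\au(S)$ if the sender may only apply a unitary to the channel input. Feng and Severini \cite{FS} studied these numbers for channels built from association schemes. Their main theorem assumes commuting normal Kraus operators whose joint eigenspaces have dimensions $1,t,\ldots,t$, with $t\geq2$ repeated $d$ times. It states that $\au(S)\geq dt^2$, a quantity of order $D^2/d$. They asked for upper bounds, for the limit of $\au/D^2$, and for the schemes in which entanglement helps. In this paper we improve their theorem in two ways.

First, we allow arbitrary multiplicities $\bm=(m_0,\ldots,m_d)$ and prove matching bounds. We define a number $\Lambda(\bm)$ by linear programming and show that every commutative scheme on $D$ points satisfies
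\[
(1-o(1))\Lambda(\bm)\leq\au\leq\Lambda(\bm)\qquad (D\to\infty),
\]
with no restriction on the number of classes (Theorems \ref{upper} and \ref{asymp}). The lower bound holds for all channels with commuting normal Kraus operators. For pseudocyclic schemes with $t\geq 2$, and for two-class schemes with both nontrivial multiplicities at least $3$, we find the exact value (Theorem \ref{exact}). The unrestricted number $\at$ is known when $S$ is an algebra; see \cite{SD} and the account in \cite[Section 2.2]{SS}. For a commutative scheme it is $\sum_km_k^2$. The unitary number turns out to be different, and it can be smaller by a constant factor. For noiseless dense coding with a fixed partially entangled state, numerical evidence of a gap between unitary and general encodings was given in \cite{BC}.

Second, we show that the quadratic growth needs no algebraic structure. Every non-commutative graph of dimension $s$ satisfies
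\[
\au(S)\geq\max\Big\{\Big\lfloor\frac{D}{2\sqrt s}\Big\rfloor^2,\ \frac{D^2}{9s}\Big\},\qquad C_{0E}(S)\geq\log\frac{D^2}{s},
\]
where $C_{0E}$ is the entanglement-assisted zero-error capacity (Theorem \ref{turan}). For a classical graph with $D$ vertices and $e$ edges we have $s=D+2e$, so $D^2/s$ is the bound of Tur\'an's theorem \cite{Turan}. The closest earlier results that we know concern unassisted quantum codes. They are due to Knill, Laflamme and Viola \cite{KLV}, and were refined by Weaver \cite[Lemma 2.9 and Theorem 2.10]{Weaver}. Combined with dense coding \cite{BW}, they give a bound of order $D^2/s^4$ in general, and of order $D^2/s^2$ for commuting matrices. For Pauli errors, entanglement-assisted Gilbert--Varshamov bounds are available in the stabilizer formalism \cite{GHMR}.

Section 2 contains the definitions. Sections 3 and 4 deal with commuting Kraus operators. Section 5 deals with arbitrary channels and is independent of Section 4. We do not obtain the exact value of $\au$ for all commutative schemes, nor the best constant in the general bound on $\au$. These questions are listed in Section 6.

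\section{Non-commutative graphs and association schemes}

\subsection{Non-commutative graphs}
We write $M_{D\times r}$ for the complex $D\times r$ matrices, with the Hilbert--Schmidt inner product, and $M_D=M_{D\times D}$. A \emph{non-commutative graph} is a subspace $S\leq M_D$ with $I\in S=S^\dag$. The graph of a channel with Kraus operators $F_i$ is $\mathrm{span}\{F_i^\dag F_j\}$. The following parameters come from \cite{DSW}.

\begin{definition}
The \emph{unitary entanglement-assisted independence number} $\au(S)$ is the largest $N$ for which there are a density matrix $\rho\in M_D$ and unitaries $U_1,\ldots,U_N\in M_D$ with $U_j\rho U_i^\dag\in S^\perp$ for $i\neq j$. Further,
\[
\at(S)=\sup_n\au(S\otimes M_n),\qquad C_{0E}(S)=\lim_{n\to\infty}\frac1n\log\at(S^{\otimes n}).
\]
\end{definition}

Enlarging $S$ cannot increase these parameters. Call $B_1,\ldots,B_N\in M_{D\times r}$ a \emph{code} for $S$ if $B_j^\dag B_j$ is a nonzero matrix independent of $j$, and
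\[
\tr(B_i^\dag XB_j)=0\qquad\text{for all }X\in S\text{ and }i\neq j.
\]

\begin{lemma}\label{code}
The largest size of a code for $S$ is $\au(S)$. It is attained by a code whose matrices all have rank equal to their number $r$ of columns.
\end{lemma}

\begin{proof}
Given $\rho$ and the $U_j$, write $\rho=BB^\dag$ with $B$ of full column rank and set $B_j=U_jB$. Conversely, scale a code so that $\tr(B_1^\dag B_1)=1$ and set $\rho=B_1B_1^\dag$. Since $B_j^\dag B_j=B_1^\dag B_1$, there are unitaries $U_j$ with $B_j=U_jB_1$. In both directions, $\tr(XU_j\rho U_i^\dag)=\tr(B_i^\dag XB_j)$.
\end{proof}

We also use the standard fact that $M_n$ has an orthogonal basis of $n^2$ unitaries; see \cite{Werner}.

\subsection{Association schemes}
Let $\bm=(m_0,\ldots,m_d)$ be positive integers with sum $D$. Let $E_0,\ldots,E_d\in M_D$ be mutually orthogonal projections of these ranks, and put
\[
S_\bm=\mathrm{span}\{E_0,\ldots,E_d\},\qquad \Sigma(\bm)=\sum_km_k^2 .
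\]
The graph that \cite{FS} attaches to a commutative association scheme is its Bose--Mesner algebra \cite{BI}. This is $S_\bm$, where $\bm$ lists the multiplicities of the scheme and $m_0=1$. The scheme is \emph{pseudocyclic} if $m_1=\cdots=m_d$. More generally, a channel with commuting normal Kraus operators has $S\leq S_\bm$, where $\bm$ lists the dimensions of the joint eigenspaces. Lower bounds for $S_\bm$ therefore apply to every such channel.

\subsection{Matrix algebras}
The next lemma is not new (see \cite{SD,SS}). We include a proof because we need it to show that our bounds are sharp.

\begin{lemma}\label{alg}
If $S=\bigoplus_k M_{a_k}\otimes I_{m_k}$, then $\at(S)=\sum_km_k^2$ and $C_{0E}(S)=\log\sum_km_k^2$.
\end{lemma}

\begin{proof}
Take a code $B_1,\ldots,B_N$ of rank $r$ as in Lemma \ref{code}. The $k$-th summand contributes $a_k$ blocks of size $m_k\times r$ to $B_j$. Let $L_{jk}\leq M_{m_k\times r}$ be their span. For fixed $k$ the spaces $L_{jk}$ are mutually orthogonal, so $\sum_j\dim L_{jk}\leq m_kr$. The rows of matrices forming bases of the $L_{jk}$ span the row space of $B_j$, so $r\leq\sum_km_k\dim L_{jk}$. Summing over $j$ gives $N\leq\sum_km_k^2$. Passing to $S\otimes M_n$ changes only the $a_k$, so $\at(S)\leq\sum_km_k^2$.

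Now let $n=\prod_km_k$ and choose isometries $J_k:\C^{n/m_k}\to\C^{na_k}$. Regard $J_k\otimes u$, for $u$ in a unitary orthogonal basis of $M_{m_k}$, as a map from $\C^n$ into the $k$-th summand. These maps form a code for $S\otimes M_n$ of size $\sum_km_k^2$. The capacity follows because $\sum_km_k^2$ is multiplicative under tensor products.
\end{proof}

\section{Channels with commuting Kraus operators}

For $T\subseteq\{0,\ldots,d\}$ write $m(T)=\sum_{k\in T}m_k$.

\begin{definition}
Let $1\leq r\leq D$ be an integer. An \emph{$r$-packing} assigns a weight $x_T\geq0$ to each set $T$ with $m(T)\geq r$, subject to $\sum_{T\ni k}x_T\leq m_k$ for every $k$. Let $\tau_r$ be the largest total weight of an $r$-packing, and put
\[
\Lambda(\bm)=\max_{1\leq r\leq D}r\tau_r .
\]
\end{definition}

\begin{lemma}\label{size}
With $M=\max_km_k$ and $\Sigma=\Sigma(\bm)$, we have
\[
\Sigma/2\leq\max\{M^2,\Sigma-M^2\}\leq\Lambda(\bm)\leq\Sigma .
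\]
\end{lemma}

\begin{proof}
Every $r$-packing satisfies
\begin{equation}\label{count}
r\sum_Tx_T\leq\sum_Tx_T\,m(T)=\sum_km_k\sum_{T\ni k}x_T\leq\Sigma .
\end{equation}
For the lower bound, order the indices by nonincreasing $m_k$ and repeat each index $k$ exactly $m_k$ times. Write this list row by row in an array with $M$ columns. No column contains an index twice. Give an entry $k$ the value $m_k$, and an empty position the value $0$. The values sum to $\Sigma$, and those in the first row all equal $M$. Each value is at least the average of the next row. Hence the least column sum $r$ is at least $\max\{M,(\Sigma-M^2)/M\}$. The columns, with weight $1$ each, form an $r$-packing of total weight $M$.
\end{proof}

\begin{thm}\label{upper}
For every $\bm$, we have $\au(S_\bm)\leq\Lambda(\bm)$.
\end{thm}

\begin{proof}
Take a code $B_1,\ldots,B_N$ of rank $r$ and let $T_j=\{k:E_kB_j\neq0\}$. The range of $B_j$ lies in that of $\sum_{k\in T_j}E_k$, so $m(T_j)\geq r$. For fixed $k$, the matrices $E_kB_j$ are mutually orthogonal and lie in a space of dimension $m_kr$. So $k$ belongs to at most $m_kr$ of the sets $T_j$. Thus $x_T=|\{j:T_j=T\}|/r$ is an $r$-packing of total weight $N/r$.
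\end{proof}

Our lower bounds come from a combinatorial construction. Let $Y$ be a finite nonempty set, and let $g_1,\ldots,g_N$ be maps from $Y$ to $\{0,\ldots,d\}$, not necessarily distinct. For nonempty $C\subseteq Y$ put $\nu_k(C)=|\{j:g_j^{-1}(k)=C\}|$. The \emph{load} of the index $k$ at a point $y\in Y$ is
\[
\sum_{C\ni y}\Big\lceil\frac{\nu_k(C)}{|C|}\Big\rceil .
\]
In the proof below we place Fourier phases on a matching. This device comes from the shift-and-multiply bases of \cite{Werner}; see also \cite{GDLW}.

\begin{lemma}\label{maps}
Suppose that $|g_j^{-1}(k)|\leq m_k$ for all $j$ and $k$, and that the load of each index $k$ is at most $m_k$ at every point. Then $\au(S_\bm)\geq N$.
\end{lemma}

\begin{proof}
Fix $k$. Form a bipartite graph with $Y$ on one side. On the other side put $\lceil\nu_k(C)/|C|\rceil$ copies of each nonempty set $C$, and join each copy to the points of $C$. All degrees are at most $m_k$. By K\"onig's edge-colouring theorem, the edges can be coloured with $m_k$ colours so that edges sharing a vertex have different colours.

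Let $\xi$ be a copy of $C=\{y_1,\ldots,y_\ell\}$, and let $c_i$ be the colour of the edge $\xi y_i$. For $a\in\Z_\ell$ define a matrix, with rows indexed by colours and columns by $Y$, by
\[
F_{\xi,a}=\sum_{i=1}^{\ell}\omega^{ai}|c_i\rangle\langle y_i|,\qquad \omega=\exp(2\pi\sqrt{-1}/\ell).
\]
The $c_i$ are distinct, so $F_{\xi,a}^\dag F_{\xi,a}$ is the coordinate projection $P_C$. For fixed $\xi$ these matrices are orthogonal, by orthogonality of characters. For different vertices $\xi$ they have disjoint supports, since a colour occurs at most once at each point of $Y$.

Each $C$ has received at least $\nu_k(C)$ matrices. Hand out distinct ones as $B_j(k)$ to those $j$ with $g_j^{-1}(k)=C$, and put $B_j(k)=0$ if $g_j^{-1}(k)$ is empty. Let $B_j$ be obtained by stacking $B_j(0),\ldots,B_j(d)$, in a basis adapted to the $E_k$. Then $B_j^\dag B_j=\sum_kP_{g_j^{-1}(k)}=I$, and $\tr(B_i^\dag E_kB_j)=\tr(B_i(k)^\dag B_j(k))=0$ for $i\neq j$.
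\end{proof}

For example, take $|Y|=r$, and for each $k$ with $m_k\geq r$ use the constant map with value $k$ exactly $rm_k$ times. This gives
\begin{equation}\label{const}
\au(S_\bm)\geq r\sum_{k:\,m_k\geq r}m_k .
\end{equation}

\begin{thm}\label{exact}
\begin{enumerate}
\item If $\bm=(1,t,\ldots,t)$, with $t\geq2$ repeated $d\geq1$ times, then $\au(S_\bm)=dt^2$.
\item If $\bm=(1,f,g)$ with $f\geq g\geq3$, then $\au(S_\bm)=\max\{f^2,g(f+g)\}$.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bounds are \eqref{const} with $r=t$, $r=f$ and $r=g$.

(1) Here $\Sigma=dt^2+1$, so by Theorem \ref{upper} it suffices to show that $\Lambda<\Sigma$. Suppose that an $r$-packing gives equality throughout \eqref{count}. Then every set of positive weight has $m(T)=r$, and one such set contains $0$. Hence $r\equiv1\pmod t$, which forces every set of positive weight to contain $0$. The total weight is then at most $m_0=1$, and $\Sigma\leq r\leq dt+1$. This is false for $t\geq2$.

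(2) If every set with $m(T)\geq r$ meets a set $Z$, then $\tau_r\leq m(Z)$. The following table covers all $r$.
\[
\begin{array}{c|c|c}
\text{range of }r&Z&\text{upper bound on }r\tau_r\\ \hline
r=1\text{ or }r=D&\{0,1,2\}\text{ or }\{0\},\text{ respectively}&f+g+1\\
2\leq r\leq g&\{1,2\}&g(f+g)\\
r=g+1&\{0,1\}&(f+1)(g+1)\\
g+2\leq r\leq f&\{1\}&f^2\\
r=f+1&\{0,2\}&(f+1)(g+1)\\
f+2\leq r\leq f+g&\{2\}&g(f+g)
\end{array}
\]
Clearly $f+g+1\leq g(f+g)$. If $f\geq g+2$, then $(f+1)(g+1)<f^2$. Otherwise $g(f+g)-(f+1)(g+1)\geq g^2-2g-2>0$.
\end{proof}

\noindent{\bf Remark:} For pseudocyclic schemes with $d$ fixed, $\au/D^2$ therefore tends to $1/d$. This answers the second problem of \cite{FS}. For $t\geq2$, Lemma \ref{alg} shows that general encodings gain exactly one message.\\

\noindent{\bf Remark:} The gain can be a constant factor. In an affine plane of order $n$, join two points if their line lies in one of $c$ chosen parallel classes, where $1\leq c\leq n$. This defines a two-class scheme with nontrivial multiplicities $c(n-1)$ and $(n+1-c)(n-1)$. Let $n\to\infty$ through prime powers, with $c/(n+1-c)$ tending to the golden ratio. Then $\au/\at\to(5+\sqrt5)/10\approx0.72$.\\

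\noindent{\bf Remark:} It is shown in \cite{FS} that $\alpha(S_\bm)=D$, and their fourth problem asks when $\au$ is larger. This happens exactly when some $m_k\geq2$. If all $m_k=1$, then $\Sigma=D$. Otherwise take $|Y|=2$ and the constant maps of \eqref{const}. Pair up as many indices of multiplicity one as possible, and add the two bijections from $Y$ onto each pair. Lemma \ref{maps} gives $\au\geq D-1+\sum_{m_k\geq2}m_k>D$.

\section{The asymptotic value for commutative schemes}

We now show that the upper bound of Theorem \ref{upper} is asymptotically attained. Nothing is assumed about $d$ or about the relative sizes of the multiplicities.

\begin{thm}\label{asymp}
For every $\varepsilon>0$ there is $D_0$ such that, for every $\bm$ with sum $D\geq D_0$,
\[
(1-\varepsilon)\Lambda(\bm)\leq\au(S_\bm)\leq\Lambda(\bm).
\]
The lower bound also holds for every channel with commuting normal Kraus operators whose joint eigenspaces have dimensions $\bm$.
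\end{thm}

The task is to turn a fractional packing into maps as in Lemma \ref{maps}. There are boundedly many large multiplicities, and for these the rounding errors are negligible. The small multiplicities may be numerous, so we merge them into interchangeable groups.

\begin{proof}
Put $\mu=\sqrt{\Sigma(\bm)}\geq\sqrt D$. Suppose that the lower bound fails along a sequence of vectors $\bm$ with $D\to\infty$. By Lemma \ref{size}, along this sequence
\begin{equation}\label{fail}
\Lambda-\au(S_\bm)>\varepsilon\mu^2/2 .
\end{equation}
Choose an $r_0$-packing $x^0$ of total weight $\tau^0$ with $r_0\tau^0=\Lambda$. Passing to a subsequence, assume that $r_0/\mu\to\kappa_0\in[0,\infty]$. Set $\kappa=\kappa_0$ if $0<\kappa_0<\infty$, and $\kappa=1$ otherwise.

Fix an integer $q\geq3$, and then $\eta>0$ with $4\,q!\,(q+2)(q+3)\eta\leq\kappa$. Put $\theta=(1-2/q)^2$. All asymptotic notation refers to $\mu\to\infty$ with $q$ and $\eta$ fixed. Call an index $k$ \emph{large} if $m_k>\eta\mu$, and \emph{small} otherwise. Let $K$ be the set of large indices, so that $|K|<\eta^{-2}$, and let $\Sigma_0=\sum_{k\notin K}m_k^2$.

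\smallskip
\emph{Step 1: a packing on the large indices.} We claim that there are a real number $r$ with $r/\mu\to\kappa$ and weights $x_T\geq0$ on the subsets $T\subseteq K$, of total weight $\tau$, such that
\begin{equation}\label{red}
\sum_{T\ni k}x_T\leq m_k\ \ (k\in K),\qquad \sum_Tx_T\,(r-m(T))_+\leq\Sigma_0,\qquad r\tau\geq\Lambda-o(\mu^2).
\end{equation}
Here $u_+=\max\{u,0\}$, and $T$ may be empty.

If $0<\kappa_0<\infty$, take $r=r_0$ and move the weight of each set $T'$ to $T'\cap K$. The middle inequality holds because $(r-m(T'\cap K))_+\leq m(T'\setminus K)$ and $\sum_{T'}x^0_{T'}\,m(T'\setminus K)\leq\Sigma_0$.

Otherwise $\min\{r_0,\tau^0\}=o(\mu)$, since $r_0\tau^0\leq\mu^2$. A set $T'$ with $m(T')\geq r_0$ also has $\sum_{k\in T'}\min\{m_k,r_0\}\geq r_0$. Therefore
\[
\Lambda\leq\sum_k\min\{m_k,r_0\}\min\{m_k,\tau^0\}\leq\Sigma_0+\eta^{-2}\mu\min\{r_0,\tau^0\}=\Sigma_0+o(\mu^2).
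\]
In this case take $r=\mu$ and $x_\emptyset=\Sigma_0/\mu$, with all other weights zero.

\smallskip
\emph{Step 2: the set $Y$.} Fix a power of two $p\geq\eta^{-2}$. Let $z$ be the power of two with $\eta\mu\leq z<2\eta\mu$, and let $H$ be the largest multiple of $q!\,z$ with $(q+2)H\leq r$. For large $\mu$ we have $p\mid z$ and $r\geq\kappa\mu/2$. The choice of $\eta$ then gives $q!\,z\leq r/((q+2)(q+3))$, so
\[
\frac r{q+3}\leq H\leq\frac r{q+2}.
\]
Put $h=H/p$. The set $Y$ consists of $q$ \emph{cells}, indexed by $\Z_q$, of $H$ points each. Every cell is divided into $p$ \emph{strips} of $h$ points.

\smallskip
\emph{Step 3: the small indices.} For small $k$, let $i\geq0$ be least with $m_k/2^i\leq q$, and put $m_k'=2^i\lfloor m_k/2^i\rfloor$. Then $(1-2/q)m_k\leq m_k'\leq m_k$. Moreover $m'_k=a2^i$ with $1\leq a\leq q$ and $2^i\leq z$, so $m_k'$ is a proper divisor of $H$.

A \emph{team} is a set of $H/m'$ small indices with the same value $m_k'=m'$. Its \emph{capacity} is $Hm'$. This equals the sum of $(m_k')^2$ over the team, and it is at most $H\eta\mu$. Form as many disjoint teams as possible. For each value $m'$, the indices left over contribute less than $Hm'$ to $\sum_k(m_k')^2$. The distinct values $m'$ lie in $q$ geometric progressions of ratio $2$, so their sum is at most $2q\eta\mu$. Hence the total capacity is at least $\theta\Sigma_0-2qH\eta\mu$.

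Distribute the teams among $q$ \emph{pools}, indexed by $\Z_q$, always adding the next team to a pool of least total capacity. The capacities of two pools then differ by at most $H\eta\mu$. So every pool has capacity at least
\begin{equation}\label{pool}
\theta\Sigma_0/q-3H\eta\mu .
\end{equation}

A team \emph{fills} a cell, that is, defines a map on it, as follows. Identify the cell with $\Z_H$. Cut it into $H/m'$ arcs of length $m'$, one for each member, and rotate this pattern by an element of $\Z_H$. Suppose that in every cell each of the $H$ rotations is used by at most $m'$ maps, and that no map uses the team in two cells. Then for a member $k$, every nonempty preimage is an arc $C$ with $\nu_k(C)\leq m'=|C|$. Each point lies in $m'$ arcs, so the load of $k$ is at most $m'\leq m_k$.

Consequently, a pool can fill each cell as many times as its capacity, while respecting the hypotheses of Lemma \ref{maps} for its indices. We only need that no map uses one pool in two cells.

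\smallskip
\emph{Step 4: the large indices.} For $T\subseteq K$, let $v_T$ be the largest integer $v\leq q$ with $vp\leq\sum_{k\in T}\lfloor m_k/h\rfloor$. If $v_T<q$, then $(v_T+1)p>m(T)/h-p$, because $|T|\leq p$. Thus $(v_T+2)H>m(T)$. Since $(q+2)H\leq r$, in all cases
\begin{equation}\label{rest}
(q-v_T)H\leq(r-m(T))_+ .
\end{equation}
Fix a word of length $v_Tp$ in the alphabet $T$, in which each letter $k$ occurs $\ell_{T,k}\leq\lfloor m_k/h\rfloor$ times.

A \emph{draft} of type $T$ is given by two elements $b,e\in\Z_q$ and a cyclic shift of this word. The shifted word is written on the strips of the cells $b+1,\ldots,b+v_T$, and each point of a strip is mapped to the letter of that strip. Every other cell $i$ is reserved for the pool $i+e$. Note that different cells are reserved for different pools. There are $q^2\max\{1,v_Tp\}$ choices of $b$, $e$ and the shift.

Put $G=q^2((pq)!)^2h$, and let $N_T$ be the largest multiple of $G$ not exceeding $\theta qHx_T$. Take $N_T$ drafts of type $T$, using all choices equally often. Each choice is then repeated a multiple of $(pq)!\,h$ times.

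Let $k$ be large. Its preimage in a draft of type $T\ni k$ has size $\ell_{T,k}h\leq m_k$. When nonzero, this size divides $(pq)!\,h$, so the ceilings in the load of $k$ have no effect. A given point is mapped to $k$ in a fraction $\ell_{T,k}/(pq)$ of the drafts of type $T$. Hence the load of $k$ at that point is
\[
\sum_{T\ni k,\ \ell_{T,k}>0}N_T\cdot\frac{\ell_{T,k}}{pq}\cdot\frac1{\ell_{T,k}h}\leq\sum_{T\ni k}\frac{N_T}{qH}\leq\sum_{T\ni k}x_T\leq m_k .
\]

\smallskip
\emph{Step 5: completing the drafts.} By \eqref{rest} and \eqref{red}, the number of drafts that reserve a given cell for a given pool is
\[
\sum_TN_T\,\frac{q-v_T}{q^2}\leq\frac\theta q\sum_Tx_T(q-v_T)H\leq\frac{\theta\Sigma_0}q .
\]
Compare this with \eqref{pool}. After deleting at most $3H\eta\mu$ drafts for each of the $q^2$ pairs of a cell and a pool, we can fill all reserved cells as in Step 3. Deleting drafts does not increase any load. There are at most $2^p$ types, so Lemma \ref{maps} gives
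\[
\au(S_\bm)\geq\theta qH\tau-2^pG-3q^2H\eta\mu\geq\frac{\theta q}{q+3}\,r\tau-O(\mu)-3q\eta r\mu .
\]
Using \eqref{red} and $\Lambda\leq\mu^2$, we obtain
\[
\limsup\frac{\Lambda-\au(S_\bm)}{\mu^2}\leq1-\frac{\theta q}{q+3}+3q\eta\kappa .
\]
The number $\kappa$ does not depend on $q$ or $\eta$. Choosing $q$ large and then $\eta$ small contradicts \eqref{fail}.

The upper bound is Theorem \ref{upper}, and the last assertion follows from $S\leq S_\bm$.
\end{proof}

\noindent{\bf Remark:} Together with Lemmas \ref{alg} and \ref{size}, the theorem gives $\au\geq(\frac12-o(1))\at$ for all commutative schemes as $D\to\infty$. It gives $\au\sim\at$ whenever $\max_km_k^2=o(\Sigma)$. For instance, the binary Hamming scheme of length $n$ has $m_k=\binom nk$, so $\au\sim\binom{2n}{n}$.

\section{Arbitrary quantum channels}

In this section $S\leq M_D$ is any non-commutative graph and $s=\dim S$. We construct an entanglement-assisted quantum code for $S$ and then apply dense coding. The code is found as the minimizer of a sum of squares, as in the proof of Tverberg's theorem by Tverberg and Vre\'cica \cite{TV}. We test the minimizer in a direction that leaves the equations unchanged to first order, an idea familiar from low-rank semidefinite programming \cite{BM}.

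\begin{lemma}\label{eacode}
Let $r=\lceil\sqrt s\,\rceil$ and $n=\lfloor D/(2\sqrt s)\rfloor$, and suppose that $n\geq1$. There are matrices $V_1,\ldots,V_n\in M_{D\times r}$, a nonzero $\sigma\in M_r$ and a linear functional $\lambda$ on $S$ such that, for all $i,j$ and all $X\in S$,
\[
V_i^\dag V_j=\delta_{ij}\,\sigma,\qquad\tr(V_i^\dag XV_j)=\delta_{ij}\,\lambda(X).
\]
\end{lemma}

\begin{proof}
Let $I,X_1,\ldots,X_{s-1}$ be a Hermitian basis of $S$. For $V,W\in M_{D\times r}$ put
\[
\beta(V,W)=\big(V^\dag W,\ \tr(V^\dag X_1W),\ \ldots,\ \tr(V^\dag X_{s-1}W)\big).
\]
This lies in the Hilbert space $M_r\oplus\C^{s-1}$, of dimension $r^2+s-1$. Note that $\beta(V,W)=0$ implies $\beta(W,V)=0$. For a tuple $\mathbf V=(V_1,\ldots,V_n)$ define
\[
\Phi(\mathbf V)=\sum_{i\neq j}\|\beta(V_i,V_j)\|^2+\min_e\sum_i\|\beta(V_i,V_i)-e\|^2 .
\]
The minimum is attained when $e$ is the mean of the vectors $\beta(V_i,V_i)$. So $\Phi$ is continuous and homogeneous of degree $4$. Let $\mathbf V$ minimize $\Phi$ on the sphere $\sum_i\|V_i\|^2=1$, and let $e$ be the corresponding mean. It suffices to show that $\Phi(\mathbf V)=0$, since the lemma then holds with $\tr\,\sigma=1/n$.

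From $(r-\sqrt s)^2<1$ we get
\[
n(r^2+s-1)<2nr\sqrt s\leq Dr .
\]
The linear system $\beta(V_j,W)=0$, $1\leq j\leq n$, thus has fewer equations than unknowns. Take a solution $W$ with $\|W\|=1$, and put $w=\beta(W,W)$. The vectors $\beta(V_i,V_i)-e$ sum to zero, so some index $i$ satisfies
\[
\mathrm{Re}\,\langle\beta(V_i,V_i)-e,\,w\rangle\leq0 .
\]
For $\delta>0$, let $\mathbf V'$ be obtained by replacing this $V_i$ with $V_i+\delta W$. This adds $\delta^2w$ to $\beta(V_i,V_i)$ and changes no other value $\beta(V_j,V_{j'})$. Hence $\Phi(\mathbf V')\leq\Phi(\mathbf V)+\delta^4\|w\|^2$. Since $V_i^\dag W=0$, the squared norm of $\mathbf V'$ is $1+\delta^2$. By minimality and homogeneity,
\[
(1+\delta^2)^2\,\Phi(\mathbf V)\leq\Phi(\mathbf V')\leq\Phi(\mathbf V)+\delta^4\|w\|^2 .
\]
So $2\Phi(\mathbf V)\leq\delta^2\|w\|^2$ for every $\delta>0$, and $\Phi(\mathbf V)=0$.
\end{proof}

\begin{thm}\label{turan}
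Every non-commutative graph $S\leq M_D$ of dimension $s$ satisfies
\[
\au(S)\geq\Big\lfloor\frac D{2\sqrt s}\Big\rfloor^2,\qquad\au(S)\geq\frac{D^2}{9s},\qquad C_{0E}(S)\geq\log\frac{D^2}s .
\]
For every $1\leq s\leq D^2$, some non-commutative graph $S\leq M_D$ of dimension $s$ has $\at(S)\leq3D^2/s$. If $s$ divides $D^2$, some such graph has $C_{0E}(S)=\log(D^2/s)$.
\end{thm}

\begin{proof}
For the first bound we may assume that Lemma \ref{eacode} applies. Put $V=[V_1\,\cdots\,V_n]\in M_{D\times nr}$, so that $V^\dag V=I_n\otimes\sigma$. For $u$ in a unitary orthogonal basis of $M_n$, let $B_u=V(u\otimes I_r)$. Then $B_u^\dag B_u=I_n\otimes\sigma$, and for $X\in S$ and $u\neq v$,
\[
\tr(B_u^\dag XB_v)=\sum_{i,j}(vu^\dag)_{ji}\,\tr(V_i^\dag XV_j)=\lambda(X)\,\tr(vu^\dag)=0 .
\]
This is a code of size $n^2$.

For the second bound put $x=D/(2\sqrt s)$. We need $\au(S)\geq4x^2/9$. If $x\geq2$, this follows from $\lfloor x\rfloor\geq2x/3$. If $s=D^2$, it is trivial. In the remaining case it suffices to have $\au(S)\geq2$, which was observed in \cite{DSW}. Indeed, choose a Hermitian $A\in S^\perp$ with $\tr|A|=1$ and write $A=U|A|$ with $U$ unitary. Then $\rho=|A|$, $U_1=I$ and $U_2=U$ satisfy the definition.

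The graph $S^{\otimes k}$ has dimension $s^k$ and acts on a space of dimension $D^k$. Hence $\at(S^{\otimes k})\geq\frac19(D^2/s)^k$, which proves the third bound.

The examples all come from Lemma \ref{alg}. If $s\leq D$, take $S_\bm$ with $s$ multiplicities as equal as possible. Then $\at\leq D\lceil D/s\rceil\leq2D^2/s$. If $s>D$, put $a=\lfloor s/D\rfloor\geq s/(2D)$. Take the algebra of block diagonal matrices with $\lceil D/a\rceil$ blocks, each of size at most $a$. Its dimension is at most $Da\leq s$, and $\at=\lceil D/a\rceil\leq3D^2/s$. Adjoin Hermitian matrices until the dimension is $s$.

Finally, let $s$ divide $D^2$, and write $s=a^2c$ with $c$ squarefree. Then $m=D/(ac)$ is an integer. The direct sum of $c$ copies of $M_a\otimes I_m$ has dimension $s$ and capacity $\log(cm^2)=\log(D^2/s)$.
\end{proof}

\noindent{\bf Remark:} A channel with $L$ Kraus operators has $s\leq L^2$. Since $\alpha(S)\leq D$, it satisfies $\au(S)\geq\alpha(S)^2/(9L^2)$. So the quadratic separation found in \cite{FS} holds for every family of channels with a bounded number of Kraus operators.\\

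\noindent{\bf Remark:} The constant $1/9$ cannot be raised to $1$. For $\bm=(5,3)$ we have $\tau_r\leq8$ for $r\leq3$, $\tau_r\leq5$ for $r=4,5$, and $\tau_r\leq3$ for $6\leq r\leq8$. Theorem \ref{upper} gives $\au(S_\bm)\leq25$, whereas $D^2/s=32$.

\section{Open problems}

The results above leave the following questions.

\begin{enumerate}
\item What is the exact value of $\au(S_\bm)$ in general? The proof of Theorem \ref{upper} bounds it by the optimum over $r$-packings with all weights in $\frac1r\Z$. Is this bound always attained?

\item Is there an analogue of Theorem \ref{asymp} for non-commutative association schemes?

\item What is the best constant $c$ such that $\au(S)\geq(c-o(1))D^2/s$ for all non-commutative graphs, as $D^2/s\to\infty$? Theorem \ref{turan} gives $c\geq1/4$.

\item Does $\at(S)\geq D^2/s$ hold for every non-commutative graph? It holds for algebras, by Lemma \ref{alg} and the Cauchy--Schwarz inequality, and for classical graphs, by Tur\'an's theorem.
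\end{enumerate}

\end{document}
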